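# Random Caching Attains the Optimal Approximation Ratio for Multiview Video Distortion under Uniform Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract**—In interactive multiview video streaming, picture quality is governed by the gaps between the camera views that reach a user. Bourtsoulatze and Gündüz posed the joint caching and scheduling of these views in a small cell network as an NP-hard distortion minimization, and then studied the maximization of the distortion *reduction*. We ask how well the distortion itself can be approximated. We consider equally spaced cameras, segments of equal size, arbitrary coverage sets, and hard cache and transmission capacities. For uniform view popularity and any convex gap cost, we determine the exact approximation threshold, assuming NP ≠ RP. It is attained by filling the caches independently at random and balancing the number of views sent to each user. For a quadratic gap cost the threshold is $(e+1)/(e-1)\approx2.164$. For the exponential distortion model it is finite precisely above a critical density of deliverable views. Under arbitrary popularity no finite ratio is possible. In that case we match, within a factor $1+\epsilon$, the optimal distortion of the same network when each transmission is erased with probability $1/2$.

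## I. Introduction

Interactive multiview video streaming (IMVS) lets a viewer move through a scene recorded by an array of cameras. Viewpoints that are not delivered are synthesized from the nearest delivered ones, so each user needs views that are well spread along the array. Caches at small cell base stations (SBSs) can supply these views without loading the backhaul. However, each cache is shared by many users, and each user combines views from a different group of caches. A placement that is evenly spread for one user may leave large gaps for another.

Bourtsoulatze and Gündüz [1] formulated this joint caching and scheduling problem and proved that minimizing the average distortion is NP-hard. They then applied greedy algorithms to the reduction in distortion. Passing from a cost to a submodular gain is customary in edge caching [2], including models in which a similar item may replace the requested one [3], [4]. This step preserves optimal policies, but not approximation ratios. For example, suppose that the distortion is proportional to the distance to the nearest delivered view. Three evenly spaced inner views then achieve three quarters of the possible reduction. Yet they leave a distortion that exceeds that of full delivery by a factor linear in the number of cameras.

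It is therefore natural to ask how close an efficient policy can come to the minimum distortion, and how much coordination between the caches this requires.

The closest earlier problems concern sensor networks. A random partition achieves the ratio $1-1/e$ for set $K$-cover [5], a problem in which the classes have no order. Spreading wake-up times evenly so as to reduce the detection delay has been treated by local optimization and game-theoretic methods [6], [7]. NP-hardness and approximation algorithms for related objectives were announced in [8]. We are not aware of a tight threshold for the total cost of the gaps. Tight thresholds of Poisson type are known for concave coverage [9] and congestion costs [10]. Those objectives depend on how often an element is used, whereas ours depends on where the views lie and is subject to two coupled capacities.

In this paper, we answer the question for uniform view popularity, equal segment sizes and any convex gap cost. We analyze a scheme in which the caches are filled independently at random and the scheduler never looks at which views they hold. We compute its worst-case ratio exactly, and prove that no polynomial-time algorithm has a smaller ratio over arbitrary coverage sets unless NP = RP. The hardness proof builds on constructions of Feige [11] and Feige *et al.* [12]. The main difficulty in the upper bound is that the two capacities can make a user's service burstier than Poisson. We overcome it by comparing the scheme with a different schedule for each gap length. Finally, for arbitrary popularity we prove a guarantee relative to the optimum over erasure links.

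## II. System Model

We use the model of [1], with segments of equal size as in its evaluations. The anchor views are located at $0,1,\dots,M$, with $L\ge1$ equally spaced virtual views between adjacent anchors. Views $0$ and $M$ are always delivered, at no cost. The other $V=M-1\ge1$ anchors are called *inner views*. Each view consists of $T$ segments, one per time slot.

A set $\mathcal U$ of $U$ users is served by base stations (BSs) $n=0,\dots,N$. BS $n$ covers an arbitrary set $\mathcal U_n\subseteq\mathcal U$. It stores at most $C_n\le VT$ segments and makes at most $R_n$ unicast segment transmissions per slot, where $C_n$ and $R_n$ are non-negative integers. The macro BS has $\mathcal U_0=\mathcal U$ and $C_0=VT$.

A viewpoint $v$ between consecutive delivered views $a<v<b$ has distortion $d_v(a,b)$. The *exponential model* used in [1], due to Ren *et al.* [13], is
$$d_v(a,b)=\gamma e^{\alpha_v(b-a)}\big(e^{\beta_v\min\{v-a,\,b-v\}}-1\big),\tag{1}$$
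with $\alpha_v\ge0$ and $\beta_v,\gamma>0$. A limiting case is the *linear model* $d_v(a,b)=\min\{v-a,b-v\}$.

If $p^{v,t}$ is the popularity of viewpoint $v$ in slot $t$, the gap $(a,b)$ costs
$$G^t(a,b)=\sum_{a<v<b}p^{v,t}d_v(a,b).$$
The distortion $D^t(\mathcal S)$ of a set $\mathcal S$ of inner views is the total cost of the gaps of $\mathcal S\cup\{0,M\}$.

When the popularity is uniform and the distortion model is shift invariant, $G^t(a,b)$ is a constant multiple of some function $W(b-a)$. We omit the constant and call the instance *uniform*. A *convex gap cost* is a convex function $W$ on the non-negative integers with $W(0)=0$ and $W(1)>0$.

## III. Distortion Minimization Problem

### A. Problem formulation

Let $x_n^{v,t}\in\{0,1\}$ indicate that BS $n$ stores segment $t$ of inner view $v$. Let $y_{n,u}^{v,t}\in\{0,1\}$ indicate that it sends this segment to $u\in\mathcal U_n$. A policy is feasible if, for all indices,
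$$\sum_{v,t}x_n^{v,t}\le C_n,\qquad \sum_{u,v}y_{n,u}^{v,t}\le R_n,\qquad y_{n,u}^{v,t}\le x_n^{v,t}.\tag{2}$$
Its distortion is $D=\frac1{UT}\sum_{u,t}D^t(\mathcal S_u^t)$, where $\mathcal S_u^t$ is the set of views that $u$ receives in slot $t$. We denote the minimum by $D^*$. A randomized algorithm has *ratio* $\rho$ if it always returns a feasible policy and $\mathbb E D\le\rho D^*$. Running times are measured in $U,N,M,T$ and the bit length of the data.

A *window* is a pair $I=(a,b)$ of anchors with $a<b$. It contains the $b-a-1$ inner views strictly between $a$ and $b$, and this number is its *size*. There are $M-j$ windows of size $j$, for $j=0,\dots,V$. A set *misses* $I$ if it contains no view of $I$.

**Lemma 1.** *There are weights $w_I^t$ such that*
$$D^t(\mathcal S)=\sum_I w_I^t\,\mathbb 1\{\mathcal S\text{ misses }I\}.\tag{3}$$
*They are non-negative in the exponential and linear models, for any popularity. In a uniform instance, a window of size $j$ has weight $\omega_j$, where*
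$$\omega_0=W(1),\qquad \omega_j=W(j+1)-2W(j)+W(j-1)\quad(j\ge1).$$

*Proof.* Set $G^t(a,b)=0$ for $a\ge b$, and let
$$w^t_{(a,b)}=G^t(a,b)-G^t(a+1,b)-G^t(a,b-1)+G^t(a+1,b-1).$$
The weights of the windows $(a',b')$ with $a\le a'<b'\le b$ telescope to $G^t(a,b)$. A window is missed exactly when it lies within a gap, and that gap is unique. This gives (3) and the formula for $\omega_j$.

Let $\phi_r(z)=e^{\alpha_vz}\mathbb 1\{z>r\}$. The function (1), extended by zero when $v\notin(a,b)$, equals
$$\int_0^\infty\gamma\beta_ve^{\beta_vr}\,\phi_r(v-a)\,\phi_r(b-v)\,dr.$$
Since $\phi_r$ is non-decreasing, the mixed difference of $\phi_r(v-a)\phi_r(b-v)$ is a product of two non-negative differences. For the linear model, take $\alpha_v=0$ and replace $\gamma\beta_ve^{\beta_vr}$ by $1$. ∎

In particular, uniform instances of both models have convex gap costs. For a convex gap cost $W$ and an integer $g\ge1$, define the possibly infinite quantities
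$$\Psi(z)=\sum_{j\ge0}\omega_je^{-jz},\qquad \rho_g=\frac{g\,\Psi(1/g)}{W(g)}.\tag{4}$$
Since $W(i)=\sum_j\omega_j(i-j)^+$, we also have
$$\Psi(z)=(1-e^{-z})^2\sum_{i\ge1}e^{-(i-1)z}\,W(i).\tag{5}$$
Thus $\rho_g$ compares two ways of sampling an infinite array at density $1/g$. One sends each view an independent Poisson number of times, and the other sends every $g$-th view.

**Definition 1.** For $h\in\{1,2,\dots\}\cup\{\infty\}$, an instance is *$h$-dense* if some feasible policy gives every user at least $M/h-1$ inner views per slot, on average over the slots. We write $\rho^{(h)}=\sup_{g\le h}\rho_g$.

Every instance is $\infty$-dense, so $h=\infty$ imposes no restriction.

### B. Complexity

The reduction in [1] starts from set $K$-cover. We need a gap version of that problem which controls subfamilies of every size.

**Definition 2.** *Gap set $K$-cover with error $\epsilon$:* Given a family of $N$ subsets of a finite ground set, distinguish between the following cases.

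- YES: The family can be partitioned into $K$ covers.
- NO: For every $s\ge0$, every subfamily of $sN/K$ sets leaves at least a fraction $e^{-s}-\epsilon$ of the ground set uncovered.

**Lemma 2.** *For every $\epsilon>0$ there is a constant $K\ge1/\epsilon$ for which this problem is NP-hard.*

The proof is given in Appendix B.

**Proposition 1.** *Fix a convex gap cost $W$, a value $h$, and a constant $\rho'<\rho^{(h)}$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $\rho'$ on all $h$-dense uniform instances. This holds even with $T=1$, unit SBS caches and a constant number of cameras.*

*Proof.* Choose an integer $g\le h$ and a constant $\rho''$ with $\rho'<\rho''<\rho_g$. Choose $J$ such that
$$\sum_{j\le J}\omega_je^{-j/g}>\rho''W(g)/g.$$
Given an instance from Lemma 2, let the elements be the users and the sets be $\mathcal U_1,\dots,\mathcal U_N$. Put $M=g(K+1)$, $T=1$ and $R_0=0$. For $n\ge1$, put $C_n=1$ and $R_n=|\mathcal U_n|$.

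In the YES case, let the SBSs of the $i$-th cover store view $ig$ and send it to all their users. Every gap then has length $g$. Hence the instance is $h$-dense and $D^*\le MW(g)/g$.

In the NO case, consider any policy, and let $s_IN/K$ be the number of SBSs that store a view of the window $I$. A view lies in at most $j$ windows of size $j$, so the values $s_I$ of these $M-j$ windows sum to at most $jK$. At least a fraction $e^{-s_I}-\epsilon$ of the users miss $I$. For $M>J$, Lemma 1 and Jensen's inequality give
$$\frac DM\ge\sum_{j\le J}\Big(1-\frac jM\Big)\omega_j\Big(e^{-jK/(M-j)}-\epsilon\Big).$$
As $\epsilon\to0$, we have $K\to\infty$, and the right side tends to $\sum_{j\le J}\omega_je^{-j/g}$. For a small fixed $\epsilon$, every policy therefore has
$$D>\rho''MW(g)/g.\tag{6}$$

By Markov's inequality, an algorithm with ratio $\rho'$ violates (6) on a YES instance with probability at least $1-\rho'/\rho''$. It never does so on a NO instance. Since $M$ is constant and $\rho''$ can be varied slightly, the test needs only finitely many values of $W$ to constant precision. Hence NP = RP. ∎

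## IV. Approximate Distortion Minimization

We now show that the bound of Proposition 1 is attained. We first bound $D^*$ from below in terms of the numbers of delivered views. We then show that random caches can supply these numbers at least as reliably as Poisson sampling does.

### A. Relaxed problem formulation

Suppose that BS $n$ stores $c$ views of a slot. The numbers of views that it can send to the users are the integer points of
$$P_n(c)=\Big\{k\in[0,c]^{\mathcal U}:\ \sum_uk_u\le R_n,\ \ k_u=0\text{ for }u\notin\mathcal U_n\Big\}.$$
This is the polymatroid with rank function $r_{n,c}(\mathcal A)=\min\{R_n,\,c|\mathcal A\cap\mathcal U_n|\}$. Write $C_n/T=m_n+f_n$, with $m_n$ an integer and $0\le f_n<1$. Define the Minkowski sums
$$Q_n=(1-f_n)P_n(m_n)+f_nP_n(m_n+1),\qquad Q=\sum_nQ_n.$$
These are again polymatroids, as recalled in Appendix A.

Extend $W$ by linear interpolation, and let $\Lambda(z)=zW(1/z)$ for $z>0$. The function $\Lambda$ is convex and non-increasing. It is affine on each interval $[1/(g+1),1/g]$ and constant on $[1,\infty)$.

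**Lemma 3.** *For every $h$-dense uniform instance with a convex gap cost, there is $\bar X\in Q$ such that the numbers $z_u=(\bar X_u+1)/M$ satisfy $z_u\ge1/h$ and*
$$D^*\ge\frac MU\sum_u\Lambda(z_u).$$

*Proof.* Take a feasible policy and remove duplicate deliveries. Suppose that BS $n$ stores $c^t$ views of slot $t$. Its average number of transmissions per slot to a set $\mathcal A$ of users is at most
$$\frac1T\sum_tr_{n,c^t}(\mathcal A)\le(1-f_n)\,r_{n,m_n}(\mathcal A)+f_n\,r_{n,m_n+1}(\mathcal A).$$
The inequality holds because the linear interpolation of $c\mapsto r_{n,c}(\mathcal A)$ between integers is concave and non-decreasing. The right side is the rank function of $Q_n$. Hence the vector $X$ of average numbers of received views lies in $Q$.

A user with $k$ inner views has $k+1$ gaps of total length $M$. By convexity, they cost at least $M\Lambda((k+1)/M)$. Averaging over the slots gives
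$$D\ge\frac MU\sum_u\Lambda\Big(\frac{X_u+1}M\Big).\tag{7}$$

By Proposition 2 in Appendix A, some $\bar X\in Q$ maximizes $\sum_u\min\{X_u,\lambda\}$ simultaneously for all levels $\lambda=M/g-1$, $g=1,\dots,M$. On $k\ge0$, the function $\Lambda((k+1)/M)$ is a constant minus a non-negative combination of the functions $\min\{k,\lambda\}$ at these levels. Therefore $\bar X$ minimizes the right side of (7) over $Q$.

If $h\le M$, density shows that the maximum at $\lambda=M/h-1$ equals $U\lambda$. This forces $\bar X_u\ge\lambda$ for every $u$. If $h>M$, then $z_u\ge1/M>1/h$. ∎

### B. Comparison with Poisson delivery

Realizing a point of $Q_n$ exactly may force bursty service. Let $R_n=6$ and $C_n/T=2.5$. The average $(2.5,2.5,1)$ can only be obtained by sending $(2,2,2)$ when two views are stored and $(3,3,0)$ when three are stored. The third user then receives nothing with probability $1/2$, compared with $1/e$ under Poisson delivery.

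The next lemma damps such fluctuations by an amount that depends on the relative window size $s$. We use the convention $0^0=1$.

**Lemma 4.** *Let $\bar k\in Q_n$ and $s\in[0,1]$. Let $c$ equal $m_n+1$ with probability $f_n$, and $m_n$ otherwise. There is a random integer vector $k$, jointly distributed with $c$, such that $k\in P_n(c)$ and*
$$\mathbb E(1-s)^{k_u}\le e^{-s\bar k_u}\quad\text{for every }u.$$

*Proof.* We drop the index $n$. Every point of $P(c)$ is the mean of a random integer point of $P(c)$ obtained by rounding each coordinate up or down. Indeed, systematic sampling of the fractional parts keeps the coordinate sum at most its ceiling. A coordinate $z$ rounded in this way to $Z$ satisfies
$$\mathbb E(1-s)^Z=(1-s)^{\lfloor z\rfloor}\big(1-s(z-\lfloor z\rfloor)\big)\le e^{-sz}.\tag{8}$$
This settles the case $f=0$, so assume $f>0$.

Write $\bar k=(1-f)k^0+fk^1$ with $k^0\in P(m)$ and $k^1\in P(m+1)$. Choose the representation for which $d=k^1-k^0$ has the smallest $\ell_1$ norm. We claim that
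$$d_u>0\quad\text{implies}\quad k_u^0=m.\tag{9}$$
If this fails for $u$, increase $k^0_u$ by $f\eta$ and decrease $k^1_u$ by $(1-f)\eta$, for a small $\eta>0$. If some $u'$ has $d_{u'}<0$, make the opposite change at $u'$, which preserves both coordinate sums. If there is no such $u'$, then $\sum_uk^0_u<\sum_uk^1_u\le R$, and no compensation is needed. In both cases the vectors remain feasible, $\bar k$ is unchanged and $\|d\|_1$ decreases. This contradiction proves (9).

Now set
$$\tau=\Big(1-\frac{ms}{2f}\Big)^+.$$
When $c=m$, round $k^0$. When $c=m+1$, round $k^0+\tau d$, which lies in $P(m+1)$ by convexity. We distinguish two cases.

*1) $d_u>0$:* By (9), $k_u^0=m$ and $d_u\le1$. Using (8) and $1-s\le e^{-s-s^2/2}$, we get
$$\mathbb E(1-s)^{k_u}=(1-s)^m(1-fs\tau d_u)\le\exp\Big(-sm-\frac{ms^2}2-fs\tau d_u\Big).$$
Since $f(1-\tau)d_u\le ms/2$, this is at most $e^{-s(m+fd_u)}=e^{-s\bar k_u}$.

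*2) $d_u\le0$:* Put $a=s|d_u|$, so that $a\le sk^0_u\le sm$. By (8),
$$\mathbb E(1-s)^{k_u}\le e^{-sk^0_u}\big(1-f+fe^{\tau a}\big).$$
Since $e^{-s\bar k_u}=e^{-sk_u^0}e^{fa}$, it suffices to bound the last factor by $e^{fa}$. This is clear if $\tau=0$. Otherwise $f\tau=f-ms/2$, and Hoeffding's lemma for a Bernoulli variable gives
$$\ln\big(1-f+fe^{\tau a}\big)\le f\tau a+\frac{a^2}8=fa-\frac{msa}2+\frac{a^2}8\le fa.\qquad∎$$

### C. Random caching with balanced scheduling

Lemma 4 provides a different schedule for each window size, but a policy must commit to one. Algorithm 1 uses a lexicographically optimal flow [14], [15], which is at least as good as all of these schedules at once.

**Algorithm 1: Random caching with balanced scheduling**

1. Each BS $n$ chooses $f_nT$ slots uniformly at random. It sets $c_n^t=m_n+1$ in these slots and $c_n^t=m_n$ in the others.
2. For each $t$, BS $n$ stores a uniformly random ordered list of $c_n^t$ distinct inner views. Different BSs make their choices independently.
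3. For each $t$, build a flow network. It has an arc of capacity $R_n$ from the source to BS $n$, an arc of capacity $c_n^t$ from BS $n$ to each $u\in\mathcal U_n$, and an arc of capacity $\lambda$ from each user to the sink.
4. For $\lambda=1,2,\dots,(N+1)V$, augment the current flow to an integral maximum flow. Let $k^t_{n,u}$ be the final flow from $n$ to $u$.
5. In slot $t$, BS $n$ sends the first $k^t_{n,u}$ views of its list to user $u$.

The algorithm runs in polynomial time and always satisfies (2). It uses neither $W$ nor $h$.

**Theorem 1.** *For every convex gap cost $W$ and every $h$, Algorithm 1 has ratio $\rho^{(h)}$ on $h$-dense uniform instances. Unless NP = RP, no randomized polynomial-time algorithm has a smaller constant ratio on these instances. In particular, the approximation threshold over all uniform instances is*
$$\sup_{g\ge1}\ \frac{g\,(1-e^{-1/g})^2}{W(g)}\sum_{i\ge1}e^{-(i-1)/g}\,W(i).$$

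*Proof.* The lower bound is Proposition 1. For the upper bound, we may assume $\rho^{(h)}<\infty$. Fix a slot $t$ and let $X_u=\sum_nk^t_{n,u}$.

An augmenting path never decreases the flow on an arc into the sink. Hence $\sum_u\min\{X_u,\lambda\}$ is at least the maximum flow value at level $\lambda$. Any schedule, cut down to at most $\lambda$ transmissions per user, is a feasible flow at that level. Thus, given the list lengths, $X$ maximizes $\sum_u\min\{X_u,\lambda\}$ for every integer $\lambda\ge1$. For integers $k\ge0$ and $s\in[0,1]$ we have
$$(1-s)^k=1-\sum_{\lambda\ge1}s^2(1-s)^{\lambda-1}\min\{k,\lambda\}.$$
It follows that $X$ minimizes $\sum_u(1-s)^{X_u}$ over all integer schedules, for every $s$ simultaneously.

Take $\bar X$ and $z_u$ from Lemma 3, and write $\bar X=\sum_n\bar k_n$ with $\bar k_n\in Q_n$. Fix $s$. The lengths $c_n^t$ are independent across the BSs, so we can apply Lemma 4 independently at each BS. This gives a competing integer schedule $(k_n)$ for the same list lengths. Therefore
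$$\mathbb E\sum_u(1-s)^{X_u}\le\sum_u\prod_n\mathbb E(1-s)^{k_{n,u}}\le\sum_ue^{-s\bar X_u}.\tag{10}$$

The flow depends only on the list lengths. Conditionally on them, each BS sends $u$ an independent, uniformly random set of $k_{n,u}^t$ views. Hence $u$ misses a given window of size $j$ with probability at most $(1-j/V)^{X_u}$. Lemma 1 and (10) with $s=j/V$ give
$$\mathbb ED\le\frac1U\sum_u\sum_{j=0}^V(M-j)\,\omega_j\,e^{-j\bar X_u/V}\le\frac MU\sum_u\Psi(z_u),\tag{11}$$
where we used $M-j\le Me^{-j/M}$ and $V<M$.

By (4), the inequality $\Psi(z)\le\rho^{(h)}\Lambda(z)$ holds at $z=1/g$ for each integer $g\le h$. It extends between consecutive such points, because $\Psi$ is convex and $\Lambda$ is affine there. It also extends to $z\ge1$, where $\Psi$ is non-increasing and $\Lambda$ is constant. It therefore holds at every $z_u$, and (11) with Lemma 3 gives $\mathbb ED\le\rho^{(h)}D^*$. ∎

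The analysis of Algorithm 1 is tight without any complexity assumption. Consider one user covered by $K$ SBSs with unit capacities, with $T=1$, $R_0=0$ and $M=g(K+1)$. Then $D^*=MW(g)/g$, while $\mathbb ED=\sum_{j\le V}(M-j)\omega_j(1-j/V)^K$. The quotient tends to $\rho_g$ as $K\to\infty$.

### D. Arbitrary popularity

Suppose that all popularity is spread over the inner anchor views. The reduction of [1] then shows that deciding whether $D^*=0$ is NP-hard, so no finite ratio is possible unless NP = RP. A guarantee of another kind remains available. Let $D_q^*$ be the minimum expected distortion of a feasible policy when each transmission of an inner view is erased independently with probability $q$.

**Theorem 2.** *Suppose that the weights $w_I^t$ are non-negative rationals given as input, and let $\epsilon>0$.*

1. *A randomized polynomial-time algorithm finds a feasible policy with $\mathbb ED\le(1+\epsilon)D^*_{1/2}$.*
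2. *If every BS has $C_n=VT$ or $R_n\ge|\mathcal U_n|\min\{V,C_n\}$, then $1/2$ can be replaced by $1/e$.*
3. *Unless NP = RP, there is no constant $q<1/e$ that can replace $1/e$ in part 2 for every $\epsilon>0$.*

*Proof.* As in convex rounding [16], we optimize the Poisson objective directly. Relax the variables in (2) to $[0,1]$, and add the valid constraints $\sum_uy_{n,u}^{v,t}\le R_nx_n^{v,t}$. Over this polytope, minimize
$$\Phi(y)=\frac1{UT}\sum_{u,t,I}w_I^t\exp\Big(-\theta\sum_n\sum_{v\in I}y_{n,u}^{v,t}\Big),$$
with $\theta=0.7$ in part 1 and $\theta=1$ in part 2.

At an integer point, $\Phi$ is the distortion under erasure probability $e^{-\theta}$, and $e^{-0.7}<1/2$. Unless all weights vanish, $\ln\Phi$ is convex with partial derivatives bounded by $1$. A feasible point within a factor $1+\epsilon$ of the minimum can therefore be found in polynomial time. Round it independently at each BS by Proposition 4 in Appendix C. Then (3) gives $\mathbb ED\le\Phi(y)$, which proves parts 1 and 2.

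For part 3, use the instances of Proposition 1 with $W(i)=i^2$ and $g=1$. They satisfy the condition of part 2. Here $\omega_0=1$ and $\omega_j=2$ for $j\ge1$, so a YES instance has
$$D_q^*\le M\sum_j\omega_jq^j=M\,\frac{1+q}{1-q}.$$
By (6), the NO instances can be made to have $D>\rho''M$ for any fixed $\rho''<(e+1)/(e-1)$. For $q<1/e$ and small $\epsilon$, the claimed guarantee would separate the two cases as in Proposition 1. ∎

## V. Performance Evaluations

We now evaluate the threshold of Theorem 1 for uniform instances of specific models. The hardness statements assume NP ≠ RP.

**Corollary 1.** *For $W(i)=i^a$ with $a\ge1$, and for every $h$, the threshold is*
$$\frac{(e-1)^2}{e}\sum_{i\ge1}i^ae^{-i}.$$
*It equals $\frac{e+1}{e-1}$ for $a=2$ and $\frac{e^2+4e+1}{(e-1)^2}$ for $a=3$.*

*Proof.* By (5), the displayed value is $\rho_1$, so it suffices to show that $\rho_g\le\rho_1$. Let $H_i(j)=(1-|j/g-i|)^+$. By convexity, $e^{-j/g}\le\sum_{i\ge0}e^{-i}H_i(j)$. Setting $W=0$ at negative arguments and using $W(i)=\sum_j\omega_j(i-j)^+$, we get
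$$\sum_j\omega_jH_i(j)=\frac{W((i+1)g)-2W(ig)+W((i-1)g)}g=g^{a-1}\omega_i.$$
Hence $\Psi(1/g)\le g^{a-1}\Psi(1)$, which is the claim. ∎

For odd $L$, such as the value $L=3$ used in [1], the linear model has $W(i)=(L+1)i^2/4$. Its threshold is therefore exactly $(e+1)/(e-1)$. Table I lists some values of $\rho_g$. The limits $2$ and $6$ are the classical high-resolution losses of a random scalar quantizer [17]. The threshold lies strictly above them, and the worst case occurs when the network has just enough resources to deliver every view.

**Table I: Values of $\rho_g$**

| Gap cost | $g=1$ | $g=2$ | $g=4$ | $g\to\infty$ |
|---|---|---|---|---|
| $i^2$ | 2.164 | 2.041 | 2.010 | 2 |
| $i^3$ | 6.524 | 6.127 | 6.031 | 6 |

The exponential model behaves differently, since rare long gaps can dominate the average.

**Corollary 2.** *Consider model (1) with fixed $L$, $\alpha_v=\alpha$ and $\beta_v=\beta$. A constant ratio is achievable in polynomial time on $h$-dense uniform instances if and only if*
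$$h\,(\alpha+\beta/2)<1.$$
*In particular, no constant ratio is achievable on all uniform instances.*

*Proof.* Summing (1) over a gap of length $i$ gives $W(i)=\Theta(e^{(\alpha+\beta/2)i})$. By (5), $\rho_g$ is finite exactly when $\alpha+\beta/2<1/g$. The claim follows from Theorem 1. ∎

## VI. Conclusions and Future Work

For uniform popularity and equal segment sizes, we have determined the approximation threshold of the distortion in cache-aided IMVS for every convex gap cost. An optimal joint policy can outperform random caching with balanced scheduling by a factor approaching this threshold. Unless NP = RP, no efficient policy has a smaller worst-case factor. This is compatible with gains from joint optimization on particular networks, such as those reported in [1].

Our hard instances use arbitrary coverage sets, and the threshold for circular cells in the plane remains open. So does the threshold for unequal segment sizes. For arbitrary popularity with both capacities active, we have only located the best erasure probability between $1/e$ and $1/2$.

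## Appendix A: Polymatroids and Dependent Rounding

Let $r$ be a non-decreasing submodular function on the subsets of $\mathcal U$, with $r(\emptyset)=0$. Its *polymatroid* is
$$P(r)=\Big\{X\ge0:\ \sum_{u\in\mathcal A}X_u\le r(\mathcal A)\text{ for all }\mathcal A\subseteq\mathcal U\Big\}.$$
We use two standard facts [18, Ch. 44]. First, $P(r+r')=P(r)+P(r')$. Second, for each $\lambda\ge0$, all maximal vectors of $P(r)\cap[0,\lambda]^{\mathcal U}$ have the same coordinate sum. The following consequence is also known; see [15].

**Proposition 2.** *Given levels $0\le\lambda_1<\dots<\lambda_l$, some $X\in P(r)$ maximizes $\sum_u\min\{X_u,\lambda_i\}$ over $P(r)$ for all $i$.*

*Proof.* Choose $X^1\le\dots\le X^l=X$ successively, with $X^i$ maximal in $P(r)\cap[0,\lambda_i]^{\mathcal U}$. The truncation of $X$ at $\lambda_i$ dominates $X^i$. The truncation of any vector of $P(r)$ lies in the same intersection, so its sum is at most that of $X^i$. ∎

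**Proposition 3** ([19])**.** *Given a point $a$ of a matroid polytope, one can sample in polynomial time an independent set $\mathcal B$ such that*
$$\Pr(\mathcal B\cap\mathcal Z=\emptyset)\le\prod_{i\in\mathcal Z}(1-a_i)\quad\text{for every set }\mathcal Z.$$

Let $\mathcal Z$ contain each element $i$ independently with probability $z_i$. Averaging over $\mathcal Z$ gives
$$\mathbb E\prod_{i\in\mathcal B}(1-z_i)\le\prod_i(1-a_iz_i)\le\exp\Big(-\sum_ia_iz_i\Big).\tag{12}$$

## Appendix B: Proof of Lemma 2

We combine the partition systems of [11] with the permutation of colours used in [12]. By [12], there is $\eta>0$ for which it is NP-hard to distinguish 3-colourable 5-regular graphs from 5-regular graphs in which every 3-colouring leaves at least a fraction $\eta$ of the edges monochromatic.

Consider the following game on such a graph, with edge set $E$. Choose a uniformly random vertex and a uniformly random incident edge. One prover sees the edge and gives distinct colours to its endpoints. The other sees the vertex and colours it. They win if they agree on the vertex. In the NO case they win with probability at most $1-\eta/2$. By the parallel repetition theorem [20], they win all of $r$ parallel copies with probability at most $\delta_r$, where $\delta_r\to0$ independently of the graph.

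*Construction.* Fix integers $k\ge2$ and $r$, and let $K=6^r$. Each tuple $\mathbf e\in E^r$ has $K$ possible answers $a$.

- The sets are indexed by the triples $(i,\mathbf e,a)$ with $i\in\{1,\dots,k\}$. Thus $N=k|E|^rK$.
- The elements are the tuples $(\mathbf v,\mathbf e_1,\dots,\mathbf e_k,\zeta)$. Here $\mathbf v$ is an $r$-tuple of vertices, each $\mathbf e_i$ is incident to $\mathbf v$ coordinatewise, and $\zeta$ is a map from $\{1,2,3\}^r$ to $\{1,\dots,k\}$.
- The set $(i,\mathbf e,a)$ contains this element if $\mathbf e=\mathbf e_i$ and $\zeta(a|_{\mathbf v})=i$, where $a|_{\mathbf v}$ lists the colours that $a$ gives to $\mathbf v$.

For constant $k$ and $r$, the construction has polynomial size.

*YES case.* Fix a proper colouring. For $\pi\in S_3^r$, let $a_\pi(\mathbf e)$ be the answer that uses this colouring, permuted by $\pi_j$ in coordinate $j$. For each $\mathbf e$, the map $\pi\mapsto a_\pi(\mathbf e)$ is a bijection onto the answers. Hence the $K$ families $\{(i,\mathbf e,a_\pi(\mathbf e))\}_{i,\mathbf e}$ partition the sets. Each family is a cover: for a given element, $a_\pi(\mathbf e_i)|_{\mathbf v}$ does not depend on $i$, and we can take $i$ to be its image under $\zeta$.

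*NO case.* Take a subfamily of $sN/K=sk|E|^r$ sets, and let $\mathcal A_i(\mathbf e)$ be the answers that it contains for $(i,\mathbf e)$. Draw a uniformly random element, and put $Z=\sum_i|\mathcal A_i(\mathbf e_i)|$. By regularity each $\mathbf e_i$ is uniform, so $\mathbb EZ=sk$.

Say that a *collision* occurs if, for some $i\ne i'$, answers in $\mathcal A_i(\mathbf e_i)$ and $\mathcal A_{i'}(\mathbf e_{i'})$ have the same restriction to $\mathbf v$. Without a collision, the element is uncovered exactly when $\zeta$ avoids one prescribed value at each of at most $Z$ distinct arguments. This has conditional probability at least $(1-1/k)^Z$.

Fix $i\ne i'$ and an integer $B$. In the repeated game, let the first prover answer $\mathbf e$ with a random member of $\mathcal A_i(\mathbf e)$. Let the second prover draw $\mathbf e'$ incident to $\mathbf v$ and answer with the restriction of a random member of $\mathcal A_{i'}(\mathbf e')$. A prover whose list is empty answers arbitrarily. If the two lists collide and have size at most $B$, the provers win with probability at least $B^{-2}$. A union bound over the pairs gives
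$$\Pr(\text{collision and }Z\le B)\le k^2B^2\delta_r.$$

By Jensen's inequality, $\mathbb E(1-1/k)^Z\ge(1-1/k)^{sk}$. The uncovered fraction is therefore at least
$$(1-1/k)^{sk}-(1-1/k)^B-k^2B^2\delta_r.$$
As $k\to\infty$, the first term tends to $e^{-s}$ uniformly in $s\ge0$. Choose $k$, then $B$, then $r$, so that each of the three errors is at most $\epsilon/3$ and $6^r\ge1/\epsilon$. ∎

## Appendix C: Rounding under Both Capacities

We group the views by load, as in the rounding of Shmoys and Tardos [21], and reserve a rate for each group so that neither capacity is exceeded.

**Lemma 5.** *Let $\theta=0.7$, and let $\ell:(0,c]\to(0,R]$ be a non-increasing step function with $\int\ell\le R$. One can partition $(0,c]$ into intervals $J_1,\dots,J_k$ and choose $r_j>0$ with $\sum_jr_j\le R$, so that the numbers*
$$\mu_j=\theta\int_{J_j}\max\{1,\ell/r_j\}$$
*satisfy $\mu_j\le1$ and $\sum_j\mu_j\le c$.*

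*Proof.* If $c\le1/\theta$, take one interval and $r_1=R$. Otherwise cut $(0,c]$ into $k\ge2$ intervals of length $9/8$, the last possibly shorter. Put $b_0=R$, $b_k=0$, and $b_j=\ell(9j/8)$ for $0<j<k$. Define
$$r_j=\theta\int_{J_j}\ell+(1-\theta)(b_{j-1}-b_j).$$
These numbers sum to at most $R$.

Fix $j$, and write $a=b_{j-1}$, $b=b_j$ and $l=|J_j|$. Since $b\le\ell\le a$ on $J_j$, we have $\int_{J_j}\ell=pa+(l-p)b$ for some $p\in[0,l]$. Convexity of $z\mapsto\max\{1,z/r_j\}$ gives
$$\mu_j\le\theta\Big(p\max\Big\{1,\frac a{r_j}\Big\}+(l-p)\max\Big\{1,\frac b{r_j}\Big\}\Big).\tag{13}$$
The right side equals one of
$$\theta l,\qquad \frac\theta{r_j}\int_{J_j}\ell,\qquad \theta\Big(l-p+\frac{pa}{r_j}\Big).$$
The first two are at most $1$. For the third, put $\sigma=\theta p+1-\theta$, so that
$$r_j=\sigma(a-b)+\theta lb\ge a\min\{\sigma,\theta l\}.$$
If the minimum is $\theta l$, the third expression is at most $\theta(l-p)+p/l\le1$. Otherwise it is at most
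$$\theta\Big(l-p+\frac p\sigma\Big)=\theta l+2-\theta-\sigma-\frac{1-\theta}\sigma\le2.0875-2\sqrt{0.3}<1.$$
Thus $\mu_j\le1$.

For the last interval, $b=0$ and $r_k=\sigma a$. By (13) and $p\le l$, either $\mu_k\le l$ or
$$\mu_k-l\le\frac{\theta p}\sigma-p=\frac1\theta-\frac\sigma\theta-\frac{1-\theta}\sigma\le\frac{10}7-2\sqrt{\frac37}<\frac18.$$
Since $k\ge2$, we conclude that $\sum_j\mu_j\le(k-1)+|J_k|+1/8\le c$. ∎

**Proposition 4.** *Let $(x,y)$ be feasible for the relaxation in Theorem 2. For each BS $n$, one can sample a feasible cache and schedule in polynomial time such that, for all $u,t,I$,*
$$\Pr(\text{BS }n\text{ sends }u\text{ no view of }I\text{ in slot }t)\le\exp\Big(-\theta\sum_{v\in I}y_{n,u}^{v,t}\Big).$$
*Here $\theta=0.7$ in general, and $\theta=1$ under the condition in part 2 of Theorem 2.*

*Proof.* We drop the index $n$ from the variables and capacities. If $C=VT$, store everything and apply Proposition 3 to $y$ in each slot, with the uniform matroid of rank $R$. If $R\ge|\mathcal U_n|\min\{V,C\}$, apply it to $x$ with the uniform matroid of rank $C$, and send every stored segment to every covered user. Both cases give $\theta=1$.

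In general, fix a slot $t$ and discard the views with $\sum_uy_u^{v,t}=0$. Give each remaining view the load
$$\ell_v=\frac{\sum_uy_u^{v,t}}{x^{v,t}}\le R.$$
Arrange these views as consecutive intervals of lengths $x^{v,t}$, in order of non-increasing load. The resulting step function has integral at most $R$, so Lemma 5 applies.

Whenever the interval of view $v$ meets $J_j$ in a length $\xi>0$, create an item $i=(t,j,v)$ with
$$a_i=\theta\xi\max\{1,\ell_v/r_j\},\qquad z_{i,u}=\frac{y_u^{v,t}}{x^{v,t}}\min\{1,r_j/\ell_v\}.$$
These numbers satisfy $z_{i,u}\le1$, as well as
$$\sum_uz_{i,u}\le r_j,\qquad \sum_ja_{(t,j,v)}\,z_{(t,j,v),u}=\theta y_u^{v,t}.\tag{14}$$

Consider the laminar matroid that allows at most one item for each pair $(t,j)$ and at most $C$ items in total. By Lemma 5, $a$ lies in its polytope. Sample $\mathcal B$ by Proposition 3, and store the corresponding segments.

In each slot, the values $z_{i,u}$ with $i\in\mathcal B$ sum to at most $\sum_jr_j\le R$. Apply Proposition 3 to these values, with the uniform matroid of rank $R$. For each selected pair $(i,u)$, send the segment of item $i$ to user $u$. Both capacities are respected.

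Given $\mathcal B$, the probability that $u$ is sent no view of $I$ in slot $t$ is at most $\prod_i(1-z_{i,u})$. The product runs over the items of $\mathcal B$ that belong to slot $t$ and have their view in $I$. Taking expectations and using (12) and (14) completes the proof. ∎
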